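# Learning Bounded-Degree Undirected Networks from SIR Cascades Is Nearly as Easy as Telling Their Nodes Apart

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many discrete-time SIR cascades are needed to learn a network up to a given expected edit distance. The network is connected and undirected with bounded degree, edge probabilities are bounded away from 0 and 1, and nodes are seeded independently with probabilities bounded away from 1. Call two nodes twins if their infection times agree in every observed cascade. We show that the number of twins governs the sample complexity of each such network. If an estimator that knows the network up to relabeling reaches edit distance $\varepsilon n$ with $m$ cascades, then a polynomial time hitting set algorithm without this knowledge reaches $O(\varepsilon n)$ with $O(m\log(1/\varepsilon))$ cascades. On vertex-transitive networks, $O(m)$ suffice. As a consequence, a supercritical periodic grid with one seed per cascade on average needs $\Theta(\log(1/\varepsilon))$ cascades, independently of the number of nodes $n$, while every expander needs $\Omega(\log n)$ already for a small constant $\varepsilon$.**

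***Index Terms*—epidemic spread, edit distance, hitting set, instance optimality, percolation**

## I. Introduction

The contacts along which an epidemic spreads are usually hidden, while the infection times can often be recorded. Known guarantees for recovering a bounded-degree graph from these times, without side information, use at least order $\log n$ cascades [2]–[5]. Cascades are expensive, and many applications can tolerate a few wrong edges.

Li, Shen and Chen [1] therefore proposed to accept an estimate within a given edit distance of the true graph. They argued that this lowers the sample complexity, and experimented on grids and random graphs. Their argument, however, is only a necessary condition over the collection of all bounded-degree graphs. It does not show that any estimator saves cascades, or on which networks a saving is possible.

We answer these questions for bounded-degree undirected networks, under the assumptions of Section II-A. One obstruction is evident: an estimator cannot tell apart two nodes that were always infected at the same time. We prove that this is essentially the only obstruction.

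1. **A characterization for each network.** The expected number of nodes that have a twin bounds the achievable edit distance from both sides. The bounds match up to a constant factor in the distance $\varepsilon n$ and a factor $O(\log(1/\varepsilon))$ in the number of cascades. The latter factor is constant on vertex-transitive networks. No correlation decay is assumed.
2. **One algorithm for all networks.** The lower bound holds even for estimators that know the unlabeled graph and all its probabilities. The algorithm knows only bounds on the degree and the probabilities.
3. **Three regimes.** Allowing a small constant fraction of wrong edges removes the dependence on $n$ for supercritical grids with seeding probability $1/n$. It saves at most a constant factor for expanders whose nodes are infected with constant probability. Under correlation decay with seeding probability $\rho\in[1/n,1/2]$, it saves a factor of order $\log(1/\rho)$.

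The algorithm shortlists, for each node $v$, the nodes whose infection times have a short description in terms of those of $v$. It then finds a hitting set inside the shortlist. The main difficulty is that adjacent nodes can be infected at very different times, because the edge between them may fail. We prove that large gaps are rare at most nodes of every network in our class.

Section II sets up the model, and Section III gives the algorithm and the main theorem. Section IV bounds the gaps. Sections V and VI prove the sufficient and the necessary condition. Section VII treats the three regimes, Section VIII discusses earlier work, and Section IX concludes.

## II. Preliminaries

### A. System Model

*1) Epidemic Model:* Fix $d\ge2$ and $a\in(0,1/2]$. A *network* consists of

- a connected undirected graph $G=(V,E)$ with $n\ge d+2$ nodes and degrees at most $d$,
- edge probabilities $p_e\in[a,1-a]$, and
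- seeding probabilities $\rho_v\in[0,1-a]$, not all zero.

Each node $v$ is independently a seed, infected at time 0, with probability $\rho_v$. A node $u$ infected at time $t$ infects each susceptible neighbor $v$ at time $t+1$ independently with probability $p_{uv}$, and then recovers. This is the model of [1], [2], with symmetric edges and node-dependent seeding.

We use two constructions. In the *directed* one, each ordered adjacent pair has an independent coin $\xi_{uv}$. In the *percolation* one, each edge has one coin $\omega_e$, and is open if $\omega_e=1$. In both, the infection time $t_v$ is the length of a shortest successful path from a seed to $v$, or $\infty$ if there is none. The laws agree because the epidemic tries each edge at most once. We write $I$ for the set of infected nodes.

*2) Observation Model:* We observe all times $t^i_v$ in independent cascades $i=1,\dots,m$. Distinct nodes $v,w$ are *twins* if $t_v^i=t_w^i$ for all $i$, infinite values included. This partitions $V$ into *twin classes*.

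**TABLE I: Notations**

| Symbol | Description |
|---|---|
| $N(v)$ | Set of neighbors of $v$ |
| $\pi_v$ | $\mathbb P(t_v<\infty)$ |
| $S_v$ | $\{w:t_w=t_v-1\}$ if $0<t_v<\infty$, otherwise empty |
| $q_v(m)$ | Probability that $v$ has a twin after $m$ cascades |
| $U(m)$ | $\sum_v q_v(m)$, which is nonincreasing in $m$ |

Logarithms are natural. Until Section VII, the positive constants $c,C$ depend only on $a$ and $d$.

### B. Graph Estimation

The edit distance $\Delta(G,\hat G)$ is the size of the symmetric difference of the two edge sets.

An *informed estimator* is given the entire network. The nodes are then renamed by a hidden uniformly random permutation $\varphi$. The estimator sees $m$ renamed cascades and must estimate $\varphi(G)$. Let $R^*(m)$ be the smallest expected edit distance that it can achieve. No guarantee that holds for every labeling of the network can be better than $R^*(m)$.

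A network is *vertex-transitive* if the automorphisms preserving all its probabilities act transitively on $V$.

### C. Basic Estimates

We use the Harris and van den Berg–Kesten (BK) inequalities [16]. Put
$$\beta=a^{d+1},\qquad C_0=\frac{2}{a\beta},\qquad c_0=(a/2)^{d^2+d+1}.$$

**Lemma 1.**

(a) If $u\in N(v)$, then $\pi_u\le\pi_v/a$, and $u,v$ both escape $m$ cascades with probability at least $e^{-C_0m\pi_v}$.

(b) If $w\ne v$, then $\mathbb P(t_w\ne t_v)\ge c_0\pi_v/2$.

(c) If $u\in N(v)$, $u\notin H$ and $|H|\le d$, then $\mathbb P(u\in S_v,\ S_v\cap H=\emptyset)\ge c_0\mathbb P(t_u<t_v)$.

*Proof.* Use the directed construction. Since $t_u$ does not depend on $\xi_{uv}$, we have $\pi_v\ge a\pi_u$. Every node $w$ has $1-\pi_w\ge\beta$, so $1-\pi_w\ge e^{-\pi_w/\beta}$. Harris' inequality gives (a).

To *shield* a node, set its seed coin and incoming coins to failure. Shielding nodes infected at time $t$ decreases no time, and preserves the times at most $t$ of all unshielded nodes.

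For (c), on $\{t_u<t_v\}$, shield each $w\in H$ with $t_w=t_u$ and set $\xi_{uv}=1$. The required event then holds. The changed coins lie in a fixed set of at most $d^2+d+1$ coins, and each new value has probability at least $a$. Counting preimages gives the factor $c_0$.

Shielding $w$ likewise gives $\mathbb P(t_w\ne t_v)\ge c_0\mathbb P(t_w=t_v<\infty)$, which implies (b). ∎

Call $u$ a *strong* neighbor of $v$ if $\mathbb P(t_u<t_v)\ge c_0\pi_v/4$. By (b), applied at both ends, every edge has an endpoint that is a strong neighbor of the other.

## III. Edit Distance Based Graph Estimator

### A. Shortlisted Hitting Set based Approach

A *key* is a finite, possibly empty, sequence over $\mathbb Z\cup\{*\}$. The symbol $*$ costs 2, the integer $x$ costs $2+2\log(1+|x|)$, and costs add. The sum of $e^{-\text{cost}}$ over single symbols is below $1/2$. Hence
$$\#\{\text{keys of cost at most }B\}\le2e^B.\tag{1}$$

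Let $\tau=c_0^2/16$, $\sigma=\tau/(4d)$ and $\gamma=c_0\sigma/(64d)$. The shortlisted hitting set algorithm (SHS) divides its input into three batches of $M$ cascades.

1. **Count.** Let $k_w$ be the number of first-batch cascades that infect $w$. Order the nodes by increasing $k_w$.
2. **Shortlist.** For each $v$, let $B_v=\gamma k_v$. If $e^{B_v}\ge n$, put $L_v=V$. Otherwise let $i_1<i_2<\cdots$ be the second-batch cascades that infect $v$. A node $w$ *matches* the key $(x_1,\dots,x_r)$ if there are at least $r$ such cascades and $t_w^{i_l}=t_v^{i_l}+x_l$ whenever $x_l\ne*$. For each key of cost at most $B_v$, add to $L_v$ the first $\lfloor e^{B_v}\rfloor$ matching nodes, or all of them if there are fewer.
3. **Hit.** Find $H\subseteq L_v$ with $|H|\le d$ that meets every nonempty third-batch set $S_v^i$. If there is none, put $H=\emptyset$. Node $v$ *reports* $w$ if $S_v^i\cap H=\{w\}$ in more than $\tau k_v$ third-batch cascades.

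The output $\hat G$ joins two nodes if either reports the other. By (1), $|L_v|\le2e^{2B_v}$, and at most $2n$ keys are examined per node. With exhaustive search in Step 3, the running time is polynomial for fixed $d$.

### B. Main Result

**Theorem 1.** There is an integer $C=C(a,d)$ such that the following hold for every network of Section II-A and every $m\ge1$.

(i) $R^*(m)\ge U(Cm)/C$.

(ii) For $0<\varepsilon\le1/2$, given at least $Cm\log(1/\varepsilon)$ cascades, SHS has $\mathbb E\Delta(G,\hat G)\le C\,U(m)+\varepsilon n$.

(iii) If the network is vertex-transitive, then given at least $Cm$ cascades, SHS has $\mathbb E\Delta(G,\hat G)\le C\,U(m)$.

(iv) Given at least $C\log n/\min_v\pi_v$ cascades, SHS has $\mathbb E\Delta(G,\hat G)\le1/n$.

In particular, if $R^*(m)\le\varepsilon n$, then SHS reaches expected edit distance $(C^2+1)\varepsilon n$ with $C^2m\log(1/\varepsilon)$ cascades. On a vertex-transitive network, $C^2m$ cascades give at most $C^2R^*(m)$.

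## IV. Infection Times of Adjacent Nodes

An edge $uv$ is a *$j$-gap* if both ends are infected and $|t_u-t_v|\ge j$. In this section $j\ge2$ is an integer, and we use the percolation construction.

### A. The Total Number of Gaps

The next proof adapts the cluster fluctuation method of Aizenman, Kesten and Newman [10] to time slices of a cascade.

**Lemma 2.** On any finite graph with degrees at most $d$ and $p_e\ge a$, and for any fixed seed set, the expected number of $j$-gaps is at most $Cj^{-1/3}\,\mathbb E|I|$.

*Proof.* Choose $\theta$ uniformly from $\{0,\dots,j-1\}$, independently of $\omega$. The *epoch* of an infected node is $\lfloor(t_v+\theta)/j\rfloor$. Partition $I$ into *blocks*. One block $K_0$ is the whole of epoch 0. The others are the components of the open subgraphs induced by the later epochs.

For a node set $K$, let $\mathrm{vol}(K)$ count the edges touching $K$, and let $b(K)$ count the open edges with exactly one end in $K$. Put
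$$h(K)=\sum_{e\text{ touching }K}(p_e-\omega_e).$$

(i) Let $X$ and $Y$ count, respectively, the closed and the open edges joining two different blocks. Every $j$-gap is counted by $X$. An edge counted by $Y$ has an endpoint $v$ with $j\mid t_v+\theta$, so $\mathbb EY\le d\,\mathbb E|I|/j$.

For $e=uv$, the value $\min(t_u,t_v)$ does not depend on $\omega_e$. Thus $\mathbb Eh(I)=\mathbb Eh(K_0)=0$. Summing $h$ over the blocks counts the edges between blocks twice, so $\sum_Kh(K)-h(I)\ge aX-Y$. Therefore
$$a\,\mathbb EX\le\mathbb EY+\mathbb E\sum_{\text{blocks }K\ne K_0}h(K).\tag{2}$$

(ii) Put $\lambda=j^{-1/2}$. Define
$$Z(K)=e^{\lambda h(K)-\lambda^2\mathrm{vol}(K)}(2j)^{-b(K)}$$
if the open subgraph induced by $K$ is connected, and $Z(K)=0$ otherwise. We claim that for each node $y$,
$$\sum_{K\subseteq V,\ K\ni y}\mathbb EZ(K)\le1.\tag{3}$$

Start from $\{y\}$, and repeatedly label the first unlabeled edge touching the current set as *closed*, *kept* or *cut*. Add the endpoints of kept edges to the set. This defines a finite ternary decision tree.

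A set $K\ni y$, together with states of its touching edges that make it connected, determines a leaf: label an open edge as kept exactly when both ends are in $K$. Different choices determine different leaves. The contribution of a choice to (3) is the product, along the path to its leaf, of the respective weights
$$(1-p_e)e^{\lambda p_e-\lambda^2},\qquad p_ee^{\lambda(p_e-1)-\lambda^2},\qquad \tfrac{\lambda^2}{2}\,p_ee^{\lambda(p_e-1)-\lambda^2}.$$
By Hoeffding's lemma, these sum to at most $(1+\lambda^2/2)e^{\lambda^2/8-\lambda^2}\le1$. This proves (3).

(iii) Let $y$ be an earliest node of a block $K\ne K_0$, and let $z$ be an open neighbor with $t_z=t_y-1$. Then $z$ is in an earlier epoch, and its shortest infection path avoids $K$. So the infection time $t'_z$ in $G-K$ is finite and satisfies $j\mid t_z'+1+\theta$.

For fixed $K$ and $z$, this last event is independent of $Z(K)$ and has probability at most $\mathbb P(z\in I)/j$. Summing over $z$, $y\in N(z)$ and $K\ni y$, and using (3), gives
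$$\mathbb E\sum_{\text{blocks }K\ne K_0}Z(K)\le d\,\mathbb E|I|/j.$$

Since $\log Z\le Z$, each such block has $\lambda h(K)\le\lambda^2\mathrm{vol}(K)+b(K)\log(2j)+Z(K)$. Over the blocks, $\sum\mathrm{vol}(K)\le d|I|$ and $\sum b(K)\le2Y$. Substituting in (2),
$$a\,\mathbb EX\le d\,\mathbb E|I|\left(\frac1j+\frac{2+2\log(2j)}{\sqrt j}\right).\qquad∎$$

### B. Gaps at Rarely Infected Nodes

Edit distance weighs all edges equally, but Lemma 2 says little about nodes that are infected much less often than average. For those we use an inequality conjectured by Kozma and Nitzan [12] and proved in 2026; see [13]–[15] for proofs.

**Kozma–Nitzan inequality.** For independent bond percolation with arbitrary probabilities on a finite graph, any nodes $v,g$ and any nonempty node set $A$,
$$\mathbb P(v\leftrightarrow g)\ge\mathbb P(v\leftrightarrow A)\min_{x\in A}\mathbb P(x\leftrightarrow g).$$

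**Lemma 3.** Every network satisfies
$$\sum_v\frac1{\pi_v}\sum_{u\in N(v)}\mathbb P(uv\text{ is a }j\text{-gap})\le Cj^{-1/6}n.$$

*Proof.* Add a node $g$, joined to each $v$ by an edge that is open with probability $\rho_v$. Infection now means connection to $g$. For $0<s\le1$, let $A=\{g\}\cup\{x:\pi_x\ge s\}$. The Kozma–Nitzan inequality gives $\mathbb P(v\leftrightarrow A)\le\pi_v/s$.

Call an oriented open edge $zy$ a *stem* if, after it is closed, $y$ is disconnected from $A$, while $z$ is connected to $A$ and stays so when any one further edge is closed. Its *branch* is the cluster of $y$ with $zy$ closed.

For a node $x$ connected to $A$, the edges whose closure disconnects $x$ from $A$ are linearly ordered from $x$ to $A$. The node lies in a branch exactly when such an edge exists, and the stem is then the last one. Hence branches are disjoint, and they avoid $A$.

(i) Suppose $u,v$ are infected and are not in a common branch. Then no single edge disconnects both from $A$. By Menger's theorem, there are edge-disjoint open paths from $u$ to $A$ and from $v$ to $A$. Follow an open path from $g$ to $u$ until it first meets one of them. This shows that one of $u,v$ is connected to $g$, edge-disjointly from a connection of the other to $A$. By BK, the probability is at most $2\pi_u\pi_v/s$.

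(ii) Inside an infected branch with stem $zy$, the time of a node is $t_y$ plus its open distance from $y$. Fix $zy$, and let $\mathcal C$ be the set of nodes connected to $A$ without using $zy$. Condition on $\mathcal C$ and on the states of all edges touching it. This determines whether $zy$ is the stem of an infected branch. If it is, the branch is the cluster of $y$ in unconditioned percolation on $G-\mathcal C$.

Apply Lemma 2 there with seed $y$, and sum over $zy$. The expected number of $j$-gaps inside branches is at most $Cj^{-1/3}$ times the expected number of infected nodes outside $A$.

Thus every $F\subseteq E$ satisfies
$$\sum_{uv\in F}\mathbb P(uv\text{ is a }j\text{-gap})\le\sum_{uv\in F}\frac{2\pi_u\pi_v}{s}+Cj^{-1/3}\sum_{x:\pi_x<s}\pi_x.\tag{4}$$
For $s>1$, (4) follows directly from Lemma 2.

(iii) For each integer $r\ge0$, let $F_r$ consist of the edges with an endpoint $v$ such that $2^{-r-1}<\pi_v\le2^{-r}$. Apply (4) to $F_r$ with $s=j^{1/6}2^{-r}$, and use Lemma 1(a). The sum in the statement is at most
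$$Cj^{-1/6}\sum_r|F_r|+Cj^{-1/3}\sum_x\pi_x\sum_{r:\,2^r<j^{1/6}/\pi_x}2^r\le C'j^{-1/6}n.\qquad∎$$

For infected $v$, let $X_v=1+\max|t_u-t_v|$, where the maximum is over infected neighbors and is 0 if there are none. Put $\Gamma_v=\mathbb E[X_v^{1/8}\mid t_v<\infty]\ge1$. Lemma 3 gives
$$\sum_v\Gamma_v\le2n+Cn\sum_{j\ge2}j^{-7/8-1/6}\le C'n.\tag{5}$$
On a vertex-transitive network, Lemma 2 alone gives $\Gamma_v\le C$ for every $v$.

## V. Sufficient Condition

### A. Partial Twins

A key can describe the time at which a node was infected, but not the fact that it escaped. The next lemma bounds what this loses.

**Lemma 4.** Fix a node $u$ and run $m$ cascades. Let $W$ be the set of $w\ne u$ with $t_w^i=t_u^i$ whenever $t_u^i<\infty$. Put $\alpha_w=e^{-m\pi_w/\beta}$. Then
$$\mathbb P\Big(\sum_{w\in W}\alpha_w\ge1\Big)\le2q_u(m).$$

*Proof.* For a node set $J$, let $s_w(J)=(1-\rho_w)\prod_{x\in J\cap N(w)}(1-p_{xw})\ge\beta$. For one cascade, put $Y_w=\mathbf 1\{w\notin I\}/s_w(I)$.

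Let $I_T$ be the infected set when the nodes of $T$ are deleted. Given $I_T$, all of $T$ escapes with probability $\prod_{w\in T}s_w(I_T)$, and in that case $I=I_T$. Taking $|T|=1$ and $|T|=2$ gives, for $w\ne w'$,
$$\mathbb EY_w=\mathbb E[Y_wY_{w'}]=1,\qquad\mathbb EY_w^2=\mathbb E\frac1{s_w(I_{\{w\}})}\le1+\frac{\pi_w}\beta.$$

Take a fixed set $W$ with $s=\sum_W\alpha_w\ge1$, and at most $m$ independent cascades. The variable $\sum_W\alpha_w\prod_iY_w^i$ has mean $s$ and second moment at most $s^2+s$. By Cauchy–Schwarz, some member of $W$ escapes all these cascades with probability at least $1/2$.

Now condition on which of the $m$ cascades infect $u$, and on their outcomes. This determines $W$. The other cascades are conditioned only on the decreasing event that $u$ escapes them. If $\sum_W\alpha_w\ge1$, Harris' inequality shows that some $w\in W$ also escapes them with probability at least $1/2$. Such a $w$ is a twin of $u$. ∎

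### B. Analysis of SHS

Say that $v$ *succeeds* if it reports only neighbors, and reports all its strong neighbors.

**Lemma 5.** There is $C_1=C_1(a,d)$ such that, if $M\ge C_1m\log(e\Gamma_v)$, then $v$ fails with probability at most $C\sum_{u\in N(v)}q_u(m)$.

*Proof.* Put $x=m\pi_v$, $\mu=M\pi_v$, $\ell=\log(e\Gamma_v)$ and $\eta=e^{-C_0x}$. Then $\mu\ge C_1\ell x$. By Lemma 1(a), $\eta\le q_u(m)$ for every neighbor $u$, so we may discard events of probability $O(\eta)$. We take $C_1$ large enough for each estimate below.

(i) *Counts.* By Chernoff bounds, except with probability $(d+2)e^{-\mu/8}=O(\eta)$,
$$\mu/2\le k_v\le2\mu,\qquad k_u\le2\mu/a\quad\text{for all }u\in N(v).\tag{6}$$

(ii) *Each neighbor has a cheap key.* Fix $u\in N(v)$, and let $C_2=\lceil8C_0/a\rceil$. For each of the first $C_2m$ second-batch cascades that infects $v$, write $t_u-t_v$ if $u$ is infected, and $*$ otherwise. Then $u$ matches the resulting key.

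Each symbol costs at most $2+2\log X_v$. By Jensen's inequality,
$$\mathbb E\big[e^{(2+2\log X_v)/(16\ell)}\mid t_v<\infty\big]\le e^{1/8}\Gamma_v^{1/\ell}<4.$$
So $\mathbb Ee^{\text{cost}/(16\ell)}\le(1+3\pi_v)^{C_2m}$. The cost exceeds $\gamma\mu/2$ with probability at most $\exp(3C_2x-\gamma\mu/(32\ell))\le\eta$.

(iii) *Few matching nodes precede $u$.* Use the directed construction. Except with probability $e^{-C_0m}\le\eta$, at least $m$ of these $C_2m$ cascades have $\xi_{uv}=1$. Form the set $W$ of Lemma 4 from the first $m$ of them. Whenever one of them infects $u$, it also infects $v$. Hence every node other than $u$ that matches the key lies in $W$.

The coin $\xi_{uv}$ affects neither $t_u$ nor, when $t_u$ is finite, the set $\{w:t_w=t_u\}$. So this selection of cascades does not bias $W$. By Lemma 4, $\sum_W\alpha_w<1$ except with probability $2q_u(m)$.

Condition on such a second batch, and put $\lambda=2m/(\beta M)\le1$. The first batch is independent of it, so
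$$\mathbb P(k_w\le2\mu/a)\le e^{2\lambda\mu/a}\,\mathbb Ee^{-\lambda k_w}\le e^{2\lambda\mu/a-\lambda M\pi_w/2}=e^{2C_0x}\alpha_w.$$
Let $N$ count the $w\in W$ with $k_w\le2\mu/a$. Markov's inequality gives
$$\mathbb P(N+1>e^{\gamma\mu/2})\le2e^{2C_0x-\gamma\mu/2}\le2\eta.$$
Under (6), $B_v\ge\gamma\mu/2$, and at most $N$ matching nodes precede $u$. Thus $u\in L_v$ outside the discarded events.

(iv) *The hitting set.* Condition on the first two batches, with (6) holding and $N(v)\subseteq L_v$. There are at most $3^de^{4d\gamma\mu}$ sets $H'\subseteq L_v$ of size at most $d$. Call a neighbor $u$ *active* if $\mathbb P(t_u<t_v)\ge\sigma\pi_v$. Strong neighbors are active.

By Lemma 1(c), Chernoff bounds and a union bound, both of the following hold in the third batch, except with probability $d3^de^{-c_0\sigma\mu/16}+e^{-d\sigma\mu/3}=O(\eta)$.

- For every active $u$ and every such $H'\not\ni u$, more than $\frac12c_0M\,\mathbb P(t_u<t_v)$ sets $S_v^i$ contain $u$ and miss $H'$.
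- At most $2d\sigma\mu\le\tau k_v$ sets $S_v^i$ contain an inactive neighbor.

Since $N(v)$ is a hitting set, SHS finds a hitting set $H$. By the first property, $H$ contains every active neighbor. If a non-neighbor is the only member of $H$ in $S_v^i$, then $S_v^i$ contains an inactive neighbor. By the second property, no non-neighbor is reported.

For a strong neighbor $u$, apply the first property to $H\setminus\{u\}$. It gives more than $c_0^2\mu/8\ge\tau k_v$ sets that meet $H$ only in $u$. So $u$ is reported. ∎

*Proof of Theorem 1(ii)–(iv).* Each failed node accounts for at most $d$ false edges and $d$ missing edges. The nodes to which Lemma 5 applies therefore contribute at most $C\,U(m)$ in expectation.

By (5), all but $\varepsilon n/(2d)$ nodes have $\Gamma_v\le C/\varepsilon$, which proves (ii). On a vertex-transitive network all nodes have $\Gamma_v\le C$, which proves (iii).

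In (iv), every node has $\mu\ge C\log n$, so (6) forces $L_v=V$. Only steps (i) and (iv) of the preceding proof are needed, and they fail with probability $O(e^{-c\mu})$. Summing over the nodes finishes the proof. ∎

## VI. Necessary Condition

*Proof of Theorem 1(i).* Condition on the cascades both before and after renaming. Then $\varphi=\varphi_0\psi$, where $\varphi_0$ is fixed and $\psi$ permutes each twin class uniformly and independently. Apply the triangle inequality to two independent copies of $\psi$. Every estimate has conditional expected error at least
$$\tfrac12\,\mathbb E\Delta(G,\psi G)=\sum_{e\in E}\mathbb P(\psi(e)\notin E).\tag{7}$$

(i) Call an edge *rigid* if its term in (7) is zero. Every other edge $xy$ contributes at least $1/(4d^2)$. Indeed, if the classes of $x$ and $y$ both have at most $2d$ nodes, the image of $xy$ is uniform on at most $4d^2$ pairs. If, say, the class of $y$ is larger, then given $\psi(x)$, the node $\psi(y)$ is uniform on at least $2d$ nodes, of which at most $d$ are adjacent to $\psi(x)$.

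(ii) Call $v,w$ *similar* if $N(v)\setminus\{w\}=N(w)\setminus\{v\}$. If all edges touching a class are rigid, its members are pairwise similar. A class with more than $d+1$ nodes touches no rigid edge, by the degree bound.

As there are no isolated nodes, a class of size $k$ that contains a dissimilar pair therefore touches at least $k/(d+1)$ nonrigid edges. Let $q'_v(m)$ be the probability that $v$ has a dissimilar twin. Each edge touches at most two classes, so
$$R^*(m)\ge\frac{1}{8d^2(d+1)}\sum_vq_v'(m).$$

(iii) Every $v$ has a dissimilar neighbor, since otherwise $\{v\}\cup N(v)$ would be the whole graph. By Lemma 1(a), $q_v'(m)\ge e^{-C_0m\pi_v}$.

At most $2d$ nodes are similar to $v$. Let $K=\lceil2C_0/c_0\rceil$. By Lemma 1(b), each of them is a twin of $v$ after $Km$ cascades with probability at most $e^{-C_0m\pi_v}$. Hence $q_v(Km)\le(2d+1)q_v'(m)$. Summing over $v$ proves the claim. ∎

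## VII. Performance Evaluation

We now evaluate $U(m)$ analytically for three families. In this section, constants may also depend on the fixed parameters of the family.

### A. Grids

**Theorem 2.** Let $G$ be the torus $(\mathbb Z/\ell\mathbb Z)^D$, with $D\ge2$, $\ell\ge3$ and $n=\ell^D$. Let all edges have the same probability $p\in(p_c,1)$, where $p_c$ is the bond percolation threshold of $\mathbb Z^D$, and let $\rho_v=1/n$. With $m$ cascades,
$$cn\,e^{-Cm}\le R^*(m),\qquad\text{and SHS has}\qquad\mathbb E\Delta(G,\hat G)\le Cn\,e^{-cm},$$
where $c,C$ depend only on $D,p$. So for small $\varepsilon$, expected edit distance $\varepsilon n$ has sample complexity $\Theta(\log(1/\varepsilon))$.

We use two facts about supercritical percolation on $\mathbb Z^D$, whose unique infinite cluster we denote by $\mathcal C$. Here $|\cdot|$ is the maximum norm.

- **(P1)** For some $K\ge1$ and all $r\ge K|x-y|$, the probability that the open distance between $x$ and $y$ is finite and exceeds $r$ is at most $Ce^{-cr}$ [17], [18].
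- **(P2)** The probability that a given point is connected to distance $r$ but is not in $\mathcal C$ is at most $Ce^{-cr}$ [16, Ch. 8].

*Proof.* The lower bound follows from Lemma 1(a) and Theorem 1(i).

For the upper bound, independence gives $q_v(m+m')\le q_v(m)q_v(m')$. By Theorem 1(iii), it suffices to show that boundedly many cascades leave $v$ without a twin with probability bounded away from 0. Lemma 1(b) handles bounded $\ell$, so let $\ell$ be large. We use a discrete form of Besicovitch's volume argument [19].

(i) *Seeds.* Put $L=\lfloor\ell/(21K)\rfloor$, $\delta=1/(40K)$ and $Q=\{0,\dots,L\}^D$. On each face $\{x_k=0\}$ of $Q$, choose boundedly many points such that the whole face is within $\delta L$ of them. List all these points as $z_1,\dots,z_{m_0}$, and run $m_0$ cascades.

For each $i$, extend the edge states of cascade $i$ in $[-\ell/3,\ell/3]^D$ independently to $\mathbb Z^D$, with infinite cluster $\mathcal C^i$. Let $\mathcal A$ be the event that each cascade $i$ has exactly one seed $s_i$, with $|s_i-z_i|\le\delta L$ and $s_i\in\mathcal C^i$. The seeds are independent of the edges, so $\mathbb P(\mathcal A)\ge c$.

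(ii) *Regularity.* Let $x^*$ be a point of $\bigcap_i\mathcal C^i$ nearest to $x$. Then $\mathbb P(|x^*-x|>r)\le Ce^{-c\sqrt r}$. To see this, take $c\sqrt r$ points within distance $r$ of $x$, spaced more than $2\sqrt r+2$ apart. Independently, each is connected to distance $\sqrt r$ in all $m_0$ configurations with probability bounded below. Now apply (P2).

Let $R_x$ be the largest open distance between $x^*$ and $y^*$, over $|y-x|\le1$ and all $m_0$ configurations. By (P1) and a union bound over the positions of $x^*,y^*$, we get $\mathbb P(R_x>r)\le Ce^{-c\sqrt r}$.

Hence the following event $\mathcal B$ has probability $1-o(1)$:

- every $x\in Q$ has $|x^*-x|\le\delta L$ and $R_x\le L$;
- for each $i$, any two points of $\mathcal C^i$ within $L$ of $Q$ and within $4\delta L$ of each other have open distance at most $L/10$.

All these paths stay in $[-\ell/3,\ell/3]^D$, so they are also open in the torus.

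(iii) *Volume.* On $\mathcal A\cap\mathcal B$, define $F:Q\to\mathbb R^D$ by
$$F_k(x)=\min\{t^i_{x^*}:z_i\text{ was chosen for the face }x_k=0\}.$$
If $x_k=0$, then $x^*$ is within $3\delta L$ of one of the corresponding seeds, so $F_k(x)\le0.1L$. If $x_k=L$, then all those seeds are at distance at least $L-2\delta L$ from $x^*$, so $F_k(x)\ge0.9L$. Also, $F$ is finite, and $|F(y)-F(x)|\le R_x$ when $|y-x|\le1$.

Interpolate $F$ multilinearly on $[0,L]^D$. By the Poincaré–Miranda theorem, its image contains $[0.1L,0.9L]^D$. A unit cell with corner $x$ maps into the cube of radius $R_x$ about $F(x)$.

The value $F(x)$ is determined by the twin class of $x^*$. So, if there are $T$ twin classes, then for every $R$,
$$(0.8L)^D\,\mathbf 1_{\mathcal A\cap\mathcal B}\le(2R)^DT+\sum_{x\in Q}(2R_x)^D\mathbf 1\{R_x>R\}.$$
Taking expectations, with $R$ a large constant, gives $\mathbb ET\ge c_1n$ for a constant $c_1>0$.

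(iv) *Separation.* The number $T$ is the sum over nodes of the reciprocal of their class size. By transitivity, the class of $v$ has at most $2/c_1$ nodes with probability at least $c_1/2$. Moreover $\mathbb ET\le1+m_0n\pi_v$, so $\pi_v\ge c$. By Lemma 1(b), boundedly many further cascades separate $v$ from such a class with probability at least $1/2$. ∎

### B. Expanders

A graph is an *$\alpha$-expander* if each node set $A$ with $|A|\le n/2$ has at least $\alpha|A|$ neighbors outside $A$. Random regular graphs of fixed degree at least 3 have this property with high probability, for some $\alpha>0$.

**Theorem 3.** For every network of Section II-A on an $\alpha$-expander with $n$ large, $R^*(m)\ge cn$ whenever $m\le c\log n$. Here $c=c(a,d,\alpha)$.

If $\min_v\pi_v$ is bounded below, Theorem 1(iv) gives exact recovery with high probability from $O(\log n)$ cascades. Tolerating a small fraction of errors then saves only a constant factor.

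*Proof.* (i) Consider a simple path $v=x_0,\dots,x_r=u$, and the event that its interior is uninfected while $t_v+j\le t_u<\infty$. In the directed construction, set the coins from $x_r$ back to $x_1$ to success. Times up to $t_u$ are unchanged, and $x_0x_1$ is now a $j$-gap. So the event has probability at most $(2/a)^r\,\mathbb P(x_0x_1\text{ is a }j\text{-gap})$.

If two infected nodes within distance $k$ have times differing by at least $kj$, this event occurs on some subpath of a shortest path between them. By Lemma 2 and the degree bound, the expected number of such pairs is at most $C^kj^{-1/3}n$.

(ii) Let $t^\circ$ be an integer median of the finite infection times, or 0 if there are none. Let $\delta=2^{-i}$ with $i\ge1$. By expansion, for some $k=O(i)$, all but $\delta n/2$ nodes lie within distance $k$ of any given set of at least $\delta n$ nodes.

Suppose that $2\delta n$ infected nodes have $|t_v-t^\circ|\ge kj$. Then $\delta n$ of them lie on one side of the median, and at least as many infected nodes lie at the median or on the other side. This produces at least $\delta n/2$ pairs as in (i).

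By Markov's inequality, for a suitable $j=2^{O(i)}$, this has probability at most $\delta$. So the expected number of infected nodes with $|t_v-t^\circ|\ge2^{Ci}$ is at most $3\cdot2^{-i}n$. Summing over $i$,
$$\mathbb E\sum_{v\in I}\log(1+|t_v-t^\circ|)\le Cn.$$

(iii) Encode the $m$ times of each node as a key, using $t_v-t^\circ$ in cascades that infect it and $*$ otherwise. The expected average cost is at most $b=Cm$. In expectation, at most $n/4$ nodes have cost above $4b$. Nodes without twins have distinct keys, so (1) gives
$$U(m)\ge\tfrac34n-2e^{4b}.\tag{8}$$
Theorem 1(i) finishes the proof. ∎

### C. Networks with Correlation Decay

**Theorem 4.** Suppose a network of Section II-A has $\rho_v=\rho\in[1/n,1/2]$, and $\sum_up_{uv}\le1-\alpha$ at every node for a fixed $\alpha>0$. For each sufficiently small fixed $\varepsilon$ and large $n$, expected edit distance $\varepsilon n$ has sample complexity
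$$\Theta\left(\frac{\log n}{\rho\log(1/\rho)}\right),$$
both for SHS and for informed estimators.

*Proof.* Let $k=\lceil\log(n/\varepsilon)/\log(1/\rho)\rceil$ and $m=\lceil8(k+\log(1/\varepsilon))/\rho\rceil$. Except with probability $\varepsilon$, node $v$ is a seed at least $k$ times. Some other node is a seed on all those occasions with probability at most $n\rho^k\le\varepsilon$. So $U(m)\le2\varepsilon n$. Theorem 1(ii), with $\varepsilon$ rescaled by a constant, gives the upper bound.

Counting infection paths gives $\mathbb P(t_v=t)\le\rho(1-\alpha)^t$. Assign a time $t$ the cost $-\log\nu(t)$, where $\nu(\infty)=1-\rho$ and $\nu(t)=\rho2^{-t-1}$ for finite $t$. The expected cost of $t_v$ is at most $C\rho\log(1/\rho)$. At most $e^B$ vectors of $m$ times have cost at most $B$. Thus (8) holds with $b=Cm\rho\log(1/\rho)$, and Theorem 1(i) gives the lower bound. ∎

In this regime $\rho\le\pi_v\le\rho/\alpha$. By Lemma 1(a) and Theorem 1(i) and (iv), expected edit distance below 1 takes $\Theta(\log n/\rho)$ cascades. The saving is therefore of order $\log(1/\rho)$.

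## VIII. Related Work

Li *et al.* [1] applied hitting sets to the sets $S_v^i$, following work of Yang *et al.* [8] on wireless interference. Step 3 of SHS builds on their idea. We do not use their sample bound. Its derivation treats a successful transmission as forcing the transmitter into the hitting set, which fails when another selected node was infected at the same time. Lemma 1(c) accounts for this.

The closest results are those of Netrapalli and Sanghavi [2], which assume correlation decay and cover directed graphs. For fixed degree and edge parameters, they give an upper bound $O(\log n/\rho)$. They also give an edit distance lower bound $\Omega(\log n/(\rho\log(1/\rho)))$ over the collection of all bounded-degree graphs. Theorem 4 closes this gap for undirected networks, and extends their entropy bound to each individual network. They also showed that a given list of candidate neighbors replaces $\log n$ by the logarithm of the list size. SHS obtains such lists from the cascades themselves.

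Abrahao *et al.* [3] proved logarithmic bounds for exact recovery of bounded-degree graphs in continuous time. Pouget-Abadie and Horel [4] used sparse recovery, and Hoffmann and Caramanis [5] treated noisy times. Boundedly many cascades are known to reveal very high degree nodes [6] and a planted dense subgraph [7]. To our knowledge, no earlier result recovers almost all edges of a large bounded-degree network from boundedly many cascades without side information.

Our benchmark is modeled on instance-optimal distribution learning [9], where the competitor knows the distribution up to relabeling. Distinguishing nodes by their distances from a few sources is the idea behind metric dimension [20]. The function $h$ and the double counting in Lemma 2 come from [10]. Hutchcroft [11] developed that method into a two-arm bound for distinct clusters of unimodular transitive graphs, whereas Lemma 2 concerns time differences, possibly within one cluster, on arbitrary bounded-degree graphs. The Kozma–Nitzan inequality was first proved by AI, as recounted in [15]. We need it only for Theorem 1(ii) and its consequences.

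## IX. Conclusions and Future Work

For the bounded-degree undirected networks of Section II-A, most edges can be learned once the cascades distinguish most nodes, and not before, up to the factors in Theorem 1. Knowing the unlabeled network gives no greater advantage than those factors. Whether tolerating errors saves cascades depends on the geometry: it removes the factor $\log n$ on supercritical grids with sparse seeding, and it cannot do so on expanders.

We do not know whether the factor $\log(1/\varepsilon)$ is needed outside the vertex-transitive case. Our constants are exponential in $d^2$, and the hitting set search takes time $n^{O(d)}$, so growing degrees remain open. Directed graphs will need a further criterion, since an arc from a leaf back to its only neighbor is tested only when the leaf is a seed.

## References

[1] Z. Li, H. Shen, and K. Chen. Learning network graph of SIR epidemic cascades using minimal hitting set based approach. In *Proc. of ICCCN*, 2016.

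[2] P. Netrapalli and S. Sanghavi. Learning the graph of epidemic cascades. In *Proc. of SIGMETRICS*, 2012.

[3] B. Abrahao, F. Chierichetti, R. Kleinberg, and A. Panconesi. Trace complexity of network inference. In *Proc. of KDD*, 2013.

[4] J. Pouget-Abadie and T. Horel. Inferring graphs from cascades: A sparse recovery framework. In *Proc. of ICML*, 2015.

[5] J. Hoffmann and C. Caramanis. Learning graphs from noisy epidemic cascades. arXiv:1903.02650, 2019.

[6] E. Mossel and A. Sridhar. Finding super-spreaders in network cascades. In *Proc. of COLT*, 2024.

[7] M. Dreveton, P. Mürmann, and P. Thiran. Estimation and recovery of a planted dense subgraph from a single network cascade. arXiv:2610.08766, 2026.

[8] J. Yang, S. C. Draper, and R. Nowak. Passive learning of the interference graph of a wireless network. In *Proc. of ISIT*, 2012.

[9] G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. In *Proc. of STOC*, 2016.

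[10] M. Aizenman, H. Kesten, and C. M. Newman. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Comm. Math. Phys.*, 111, 1987.

[11] T. Hutchcroft. Locality of the critical probability for transitive graphs of exponential growth. *Ann. Probab.*, 48, 2020.

[12] G. Kozma and S. Nitzan. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397, 2024.

[13] J.-B. Gouéré. On the proof of the Kozma-Nitzan conjecture. arXiv:2610.30063, 2026.

[14] A. Blanc-Renaudie. Notes on Kozma and Nitzan's proof of $\theta(p_c)=0$. arXiv:2610.10502, 2026.

[15] J. Jiang, S. Lang, and Y. Sun. A connection inequality for the random-cluster model. arXiv:2610.26419, 2026.

[16] G. Grimmett. *Percolation*. Springer, 2nd edition, 1999.

[17] P. Antal and A. Pisztora. On the chemical distance for supercritical Bernoulli percolation. *Ann. Probab.*, 24, 1996.

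[18] O. Garet and R. Marchand. Moderate deviations for the chemical distance in Bernoulli percolation. *ALEA*, 7, 2010.

[19] A. S. Besicovitch. On two problems of Loewner. *J. London Math. Soc.*, 27, 1952.

[20] F. Harary and R. A. Melter. On the metric dimension of a graph. *Ars Combin.*, 2, 1976.
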